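\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}

\begin{document}

\title{Minimizing a stochastic convex function by comparing distributions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jacobovic and Kella, which identifies a time $\tau\in[0,T]$ of prescribed mean that minimizes the expected integral of a nondecreasing right continuous process over $[0,\tau]$. Evaluate the process at a point drawn uniformly from the region under the graph of $\tau$. The proposed solution makes this random variable stochastically smallest, because the integral of a minimum is at most the minimum of the integrals. The proof covers the full $\sigma$-finite setup and uses neither convexity nor a Lagrangian. The same computation yields the optimal value, all minimizers and a criterion for their existence.
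\end{abstract}

\noindent{\bf Keywords:} Constrained stochastic minimization. Stochastic order. Rearrangement. Neyman-Pearson lemma.

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 90C15, 60E15.

\section{Introduction}
Let $\xi(\cdot)$ be a nondecreasing right continuous process and let $T$ be a nonnegative random variable which may depend on it. Jacobovic and Kella \cite{JK} studied the minimization of $E\int_0^\tau\xi(s)ds$ over random variables $\tau\in[0,T]$ with a given mean. Their main result (Theorem~1 of \cite{JK}), which is stated for $\sigma$-finite measures, expresses a solution through first passage times truncated at $T$. For applications to storage systems, clearing processes and portfolio selection see \cite{JK}, and for one to the regulation of a queue see \cite{J}. The proof in \cite{JK} is the only one we know of in this generality. It begins with a lemma that provides two supporting line inequalities for a convex function. These settle the two cases in which a passage time has the required mean, and a further convexity estimate handles the case in which two passage times must be interpolated. Here the lemma and all three cases are replaced by a single comparison of distribution functions, inequality \eqref{eq:order} below.

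The ingredients are classical. Bounding the measure of an intersection by the smaller of the two measures, with equality for nested sets, and then integrating over levels is the usual proof of the Hardy-Littlewood rearrangement inequality (see, \textit{e.g.}, \cite{B} and Chapter~3 of \cite{LL}). That an integral over sets of given measure is smallest on a sublevel set, cut at a quantile, is the idea of the Neyman-Pearson lemma \cite{NP} and of the bathtub principle (Theorem~1.14 of \cite{LL}). Section~6 of \cite{JK} deduces the Neyman-Pearson lemma from the theorem. Our observation is that, conversely, the whole theorem is a statement of this linear kind once $\tau$ is identified with the region under its graph. None of these results is invoked in the proof. For a different probabilistic treatment of the deterministic problem with finitely many variables, based on stop-loss transforms and comonotonicity, see \cite{CDRY}.

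Section~\ref{sec:main} contains the theorem and its proof, followed by a proposition which settles the case that the theorem leaves open. Section~\ref{sec:example} gives an example in which the minimum is not attained. It also shows how one symbol in the statement in \cite{JK} has to be read.

\section{The main results}\label{sec:main}
We keep the notation of \cite{JK}. Thus $a\wedge b$ is the minimum, $a^\pm$ are the positive and negative parts, $f(u\pm)$ are one sided limits and $\mu\zeta=\int\zeta\,d\mu$. Also, $\inf\emptyset=\infty$ and $0\cdot(\pm\infty)=0$. Recall that for a finite random variable $W$ with $EW^-<\infty$ and any $c\in\mathbb{R}$,
\begin{equation}\label{eq:tail}
EW=c+\int_c^\infty\bigl(1-P(W<u)\bigr)du-\int_{-\infty}^cP(W<u)du\ .
\end{equation}
In particular, increasing the distribution function cannot increase the mean.

Let $\nu\ll\mu$ be $\sigma$-finite measures on $(X,\mathcal{X})$ and let $Y:X\to[0,\infty)$ be a version of $d\nu/d\mu$. The function $\xi(t)=\xi(x,t)$, $t\ge0$, is measurable in $x$ for each $t$, nondecreasing and right continuous in $t$ for each $x$, and $\mu$-a.s.\ finite for each $t>0$. The bound $T:X\to[0,\infty]$ is measurable (if it is only $\mu$-a.s.\ nonnegative, replace it by $T^+$) and
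\begin{equation}\label{eq:neg}
\nu\int_0^T\xi(s)^-ds<\infty\ .
\end{equation}
Fix $\alpha\in(0,\mu T)$. The problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min\ \ &J(\tau)=\nu\int_0^\tau\xi(s)ds\\
\text{s.t.}\ \ &\tau\text{ is measurable},\quad\tau\in[0,T]\ \ \mu\text{-a.s.},\quad\mu\tau=\alpha\ ,
\end{aligned}
\end{equation}
and a function $\tau$ which meets these constraints is called {\em feasible}. For $u\in\mathbb{R}$ put
\[
Z(t)=Y\xi(t)\ ,\qquad\tau_u=\inf\{t\ge0\,|\,Z(t)\ge u\}\wedge T\ ,\qquad G(u)=\mu\tau_u\ .
\]
Clearly $\tau_u$ is nondecreasing in $u$. We write $\tau_{\lambda+}=\lim_{u\downarrow\lambda}\tau_u$, and $\mu\tau_{\lambda+}$ is the integral of this function.

\begin{theorem}[Jacobovic and Kella]\label{th:main}
Under these assumptions the following hold.
\begin{itemize}
\item[(i)] For any $\lambda\in\mathbb{R}$, every feasible $\sigma$ with $\tau_\lambda\le\sigma\le\tau_{\lambda+}$ solves \eqref{eq:problem}. This includes $\sigma=\tau_\lambda$ when $\mu\tau_\lambda=\alpha$, $\sigma=\tau_{\lambda+}$ when $\mu\tau_{\lambda+}=\alpha$, and
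\[
\sigma=(1-q)\tau_\lambda+q\tau_{\lambda+}\ ,\qquad q=\frac{\alpha-\mu\tau_\lambda}{\mu\tau_{\lambda+}-\mu\tau_\lambda}\ ,
\]
when $\mu\tau_\lambda<\alpha<\mu\tau_{\lambda+}<\infty$.
\item[(ii)] There is a $\lambda\in\mathbb{R}$ with $G(\lambda)\le\alpha\le G(\lambda+)$.
\end{itemize}
\end{theorem}

Let us check that this contains all of Theorem~1 of \cite{JK}. By dominated convergence, $G(\lambda+)=\mu\tau_{\lambda+}$ whenever $G(\lambda+)<\infty$. In \cite{JK} one symbol serves for both quantities, and the proof there takes it to be finite exactly when $G(\lambda+)$ is. Under either reading, the three optimality claims of \cite{JK} are given by~(i). The remaining claim is that if no $G(\lambda)$ or $G(\lambda+)$ equals $\alpha$, then either $G\equiv\infty$ or $G(\lambda)<\alpha<G(\lambda+)$ for some $\lambda$. This follows from (ii), which shows in addition that $G\equiv\infty$ never occurs. In this last claim the reading $G(\lambda+)$ is forced, as the other one makes it false (see Section~\ref{sec:example}).

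\medskip
\begin{proof}
Since $Z(\cdot)$ is nondecreasing and right continuous, for $s\ge0$ and $u\in\mathbb{R}$,
\begin{equation}\label{eq:iff}
s<\tau_u\quad\Longleftrightarrow\quad s<T\ \text{ and }\ Z(s)<u\ .
\end{equation}
Read for fixed $s$, this shows that $\tau_u$ is measurable. Read for all $(x,s)$, it then shows that $Z$ is jointly measurable on $\{(x,s)\,|\,0\le s<T(x)\}$. For a measurable $\tau\in[0,T]$, define a measure on this set by
\[
M_\tau(dx,ds)=1_{\{s<\tau(x)\}}\,\mu(dx)\,ds\ .
\]
By Tonelli's theorem, \eqref{eq:neg} and \eqref{eq:iff}, $Z$ is $M_\tau$-a.s.\ finite, $M_\tau Z^-<\infty$ and
\begin{equation}\label{eq:law}
M_\tau1=\mu\tau\ ,\qquad M_\tau Z=J(\tau)\ ,\qquad M_\tau(Z<u)=\mu(\tau\wedge\tau_u)\ .
\end{equation}

(i) We have $\tau_u\le\sigma$ for $u\le\lambda$ and $\tau_u\ge\sigma$ for $u>\lambda$. Hence, for every feasible $\tau$ and every $u$,
\begin{equation}\label{eq:order}
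\mu(\tau\wedge\tau_u)\ \le\ \alpha\wedge\mu\tau_u\ =\ \mu(\sigma\wedge\tau_u)\ .
\end{equation}
By \eqref{eq:law}, this says that $Z$ is stochastically smaller under the probability measure $M_\sigma/\alpha$ than under the probability measure $M_\tau/\alpha$. Comparing the means gives $J(\sigma)\le J(\tau)$.

(ii) By \eqref{eq:law}, $G(u)=M_T(Z<u)$. Thus $G$ is nondecreasing and left continuous, $G(u)\to\mu T>\alpha$ as $u\to\infty$ and, by Markov's inequality, $G(u)\le M_TZ^-/|u|\to0$ as $u\to-\infty$. Therefore
\begin{equation}\label{eq:level}
\lambda=\max\{u\in\mathbb{R}\,|\,G(u)\le\alpha\}
\end{equation}
exists and satisfies $G(\lambda)\le\alpha\le G(\lambda+)$.
\end{proof}

Nothing below is needed for Theorem~\ref{th:main}. When the level \eqref{eq:level} has $G(\lambda+)<\infty$, one of the three functions listed in (i) is a solution. When $G(\lambda+)=\infty$ it may be that none of them applies. The identities \eqref{eq:law} settle this case too.

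\begin{proposition}\label{prop:all}
With $\lambda$ given by \eqref{eq:level}, the infimum in \eqref{eq:problem} is the finite number
\[
v=\lambda\alpha-\int_{-\infty}^\lambda G(u)du\ .
\]
A feasible $\tau$ is optimal if and only if $\tau\in[\tau_\lambda,\tau_{\lambda+}]$ $\mu$-a.s., and such a $\tau$ exists if and only if $\mu\tau_{\lambda+}\ge\alpha$.
\end{proposition}

\begin{proof}
First, if $b\in[\tau_\lambda,T]$ is measurable and $\mu b\ge\alpha$, then some feasible function lies between $\tau_\lambda$ and $b$. When $\mu b=\alpha$, take $b$ itself. Otherwise use $\sigma$-finiteness to choose a $\mu$-integrable $w:X\to(0,\infty)$. By dominated and monotone convergence, $c\mapsto\mu\bigl((\tau_\lambda+cw)\wedge b\bigr)$ is continuous on $[0,\infty)$, starts at $G(\lambda)\le\alpha$ and tends to $\mu b>\alpha$. So it takes the value $\alpha$.

Next, $v$ is finite because $\int_{-\infty}^0G(u)du=M_TZ^-<\infty$ and $G\le\alpha$ on $(-\infty,\lambda]$. For a feasible $\tau$, the quantity $\mu(\tau\wedge\tau_u)$ equals $\alpha-\mu(\tau-\tau_u)^+$ and, when $u\le\lambda$, it also equals $G(u)-\mu(\tau_u-\tau)^+$. Thus \eqref{eq:tail} with $c=\lambda$, applied to $Z$ under $M_\tau/\alpha$, gives
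\begin{equation}\label{eq:gap}
J(\tau)=v+\int_{-\infty}^\lambda\mu(\tau_u-\tau)^+du+\int_\lambda^\infty\mu(\tau-\tau_u)^+du\ \ge\ v\ .
\end{equation}
For $\epsilon>0$ we have $G(\lambda+\epsilon)>\alpha$, so there is a feasible $\tau\in[\tau_\lambda,\tau_{\lambda+\epsilon}]$, and for it \eqref{eq:gap} gives $J(\tau)\le v+\alpha\epsilon$. Hence $v$ is the infimum.

Both integrands in \eqref{eq:gap} are monotone in $u$. Therefore $J(\tau)=v$ if and only if $\tau_{\lambda-1/n}\le\tau\le\tau_{\lambda+1/n}$ $\mu$-a.s.\ for all $n\ge1$. Since $\tau_{\lambda-}=\tau_\lambda$ by \eqref{eq:iff}, this means that $\tau\in[\tau_\lambda,\tau_{\lambda+}]$ $\mu$-a.s. The existence of such a feasible $\tau$ implies $\mu\tau_{\lambda+}\ge\alpha$, and the converse is the first step with $b=\tau_{\lambda+}$.
\end{proof}

\begin{remark}{\rm
Inequality \eqref{eq:order} compares distributions and not only means. Consequently, for $\sigma$ as in Theorem~\ref{th:main}, any feasible $\tau$ and any nondecreasing function $h$,
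\[
\mu\int_0^\sigma h(Z(s))ds\le\mu\int_0^\tau h(Z(s))ds\ ,
\]
provided both sides are defined. Taking $Z(s)=s$ and $h$ the right derivative of a convex function $\psi$ explains an observation made in Section~3 of \cite{JK}, namely that the same $\sigma$ minimizes $E\psi(\tau)$ for all deterministic $\psi$.
}
\end{remark}

\section{Example: A linear objective with no minimizer}\label{sec:example}
Let $\mu=\nu$ be the uniform distribution on $X=(0,1)$ and take $Y=1$, $\xi(x,t)=x$ and $T(x)=1/x$. Then $\mu T=\infty$ and the assumptions of Section~\ref{sec:main} hold for every $\alpha\in(0,\infty)$. Here
\[
\tau_u(x)=\frac1x\,1_{\{x<u\}}\ ,\qquad\tau_{u+}(x)=\frac1x\,1_{\{x\le u\}}\ ,
\]
and both functions have integral $0$ for $u\le0$ and $\infty$ for $u>0$. So $G$ is not identically infinite, and yet no $\lambda$ satisfies $\mu\tau_\lambda\le\alpha\le\mu\tau_{\lambda+}$. On the other hand, $G(0)=0<\alpha<\infty=G(0+)$. This is why Theorem~\ref{th:main}(ii), and the corresponding claim in \cite{JK}, must refer to the limit of the integrals rather than to the integral of the limit.

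By Proposition~\ref{prop:all} the infimum is $0$. It is not attained, since $J(\tau)=\int_0^1x\tau(x)dx>0$ for every feasible $\tau$. For earlier examples of this phenomenon, in utility maximization, where both a Lagrange multiplier and an optimal solution fail to exist, see \cite{JXZ}.

\end{document}
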